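# Diverse Near-Optimal Solutions over a Matroid: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system is often asked for several good summaries, slates or trees, no two of which are alike. When feasible solutions are the bases of a matroid, this amounts to finding $k$ bases of high quality whose *minimum* pairwise distance is as large as possible. The best known polynomial-time guarantee is $1/6$, for the version with no quality requirement. We ask: *How much diversity can be guaranteed when every solution must also be good?* We give a $(1/2-\epsilon)$-approximation for every matroid and every weighted Hamming distance, with $k$ part of the input. Each returned base obeys a linear budget exactly and reaches a $1-1/e-\epsilon$ fraction of a prescribed monotone submodular utility. We also show that, with a budget, any ratio above $1/2$ is NP-hard, already for spanning trees of series-parallel graphs. The approximation threshold of the problem is therefore $1/2$.

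## 1 Introduction

The objective optimized by a machine learning system is usually only a proxy for what its user wants. A common remedy is to return several high-scoring solutions and let a person or a second model choose among them [3]. This helps only if the solutions differ, and the $k$ best solutions are often small perturbations of one another.

We study this task when the solutions are the bases of a matroid. Examples include summaries of a fixed size, spanning trees, and selections with lower and upper quotas on demographic groups [9]. Quality is measured by a linear cost, by a monotone submodular utility, or by both.

Much of the literature measures diversity by the *sum* of pairwise distances [8, 12, 14]. That objective can be large even when many of the solutions coincide. The *minimum* pairwise distance rules this out, but is less well understood. Fomin et al. [10] proved that maximizing it over weighted bases is NP-hard and gave parameterized algorithms. Recently, Goswami et al. [13] obtained the first constant-factor approximation for arbitrary matroids with $k$ part of the input. Their ratio is $1/6$, and it rests on a $1/3$-approximate subroutine. We are not aware of an earlier constant-factor guarantee for general $k$ when the bases must also obey a budget or reach a utility threshold.

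Formally, we are given a matroid on a set $V$ of $n$ elements and weights $w\in\mathbb Q_{\ge0}^V$. The distance between two sets is $d(A,B)=w(A\triangle B)$. We are also given costs $c\in\mathbb Q^V$, a budget $\beta$, a non-negative monotone submodular function $f$, and a threshold $\theta\ge0$. A base $B$ is *affordable* if $c(B)\le\beta$, and *good* if in addition $f(B)\ge\theta$. We assume that a good base exists. For $k\ge2$, the benchmark is
$$\mathrm{OPT}=\max_{O_1,\dots,O_k\text{ good}}\ \min_{i\ne j}d(O_i,O_j).$$
The problem of [13] is the case of unit weights, $c=0$ and $\beta=\theta=0$.

### 1.1 Our contribution

**Diverse bases.** For every fixed $\epsilon>0$, we find in randomized polynomial time $k$ affordable bases, each of utility at least $(1-1/e-\epsilon)\theta$, at pairwise distance at least $(1/2-\epsilon)\mathrm{OPT}$ (Theorem 4.6). In particular, the ratio $1/6$ of [13] improves to $1/2-\epsilon$. The factor $1-1/e$ cannot be improved with polynomially many value queries, even if diversity is ignored [18].

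**The farthest base.** Our main tool is a polynomial-time approximation scheme for finding a base that is far from $m$ given sets (Theorem 4.5). Randomized rounding alone has an error that grows with $\log m$, which can exceed the distance itself. We show that polynomially many guesses suffice to make the fractional solution so spread out that this error becomes negligible. These results appear in Section 4.

**Hardness.** It is NP-hard to distinguish $\mathrm{OPT}\ge4$ from $\mathrm{OPT}\le2$, even for spanning trees with unit weights and $\theta=0$ (Theorem 5.1). The reduction uses the budget. For the special case without a budget we do not prove a matching lower bound; Section 5 describes an obstacle to improving on $1/2$ there.

### 1.2 Additional related work

For the sum of distances, Hanaka et al. [14] gave an exact algorithm for matroid bases. Gao et al. [12] obtained bicriteria guarantees for near-optimal solutions by combining farthest insertion with budgeted optimization, and Do et al. [8] considered submodular utilities. Fair max-min diversification [1, 17] is a different problem, which asks for one feasible set whose *elements* are far apart.

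If the matroid picks one element from each of several disjoint pairs, the farthest base problem is the binary farthest string problem. It is NP-hard [11], and Lanctot et al. [15] gave an approximation scheme that rounds a linear program for long strings and enumerates short ones. In a general matroid, a small distance does not imply that there are few bases to enumerate.

We use continuous greedy [5], swap rounding [6], and the enumeration of a few large elements as in [6]. The alternative between finding a spread distribution and fixing more elements is familiar from work on sunflowers [2]. Our hardness proof passes through list edge coloring, which is known to be hard on very restricted graphs [16], and through coloring with an upper bound on each color [4].

## 2 Preliminaries

The matroid is given by an independence oracle and $f$ by a value oracle. We write $f(e\mid S)=f(S+e)-f(S)$ and identify sets with their indicator vectors. For $x\in[0,1]^V$ and $S\subseteq V$, let
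$$d(x,S)=\sum_{e\notin S}w_ex_e+\sum_{e\in S}w_e(1-x_e).$$
This is affine in $x$ and extends the distance between sets.

**Base polytopes.** Let $P$ be the convex hull of the bases. One can separate over $P$, and write a point of $P$ as a convex combination of bases, in polynomial time [7]. Hence linear programs over $P$ with polynomially many additional constraints can be solved in polynomial time.

**Multilinear extension.** For a non-negative monotone submodular function $g$, let $G(x)$ be the expected value of $g$ on a set containing each $e$ independently with probability $x_e$. The function $G$ is monotone and is concave along non-negative directions [5]. Consequently,
$$\langle\nabla G(x),S\rangle\ge g(S)-G(x)\qquad\text{and}\qquad G(\alpha x)\ge\alpha G(x)\quad\text{for }\alpha\in[0,1].\tag{1}$$

**Lemma 2.1 (Swap rounding [6]).** *Given $x\in P$, one can sample in polynomial time a base $B$ with the following properties.*

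1. *$\Pr[e\in B]=x_e$ for every $e$.*
2. *For every $S\subseteq V$, we have $\Pr[S\subseteq B]\le\prod_{e\in S}x_e$ and $\Pr[S\cap B=\emptyset]\le\prod_{e\in S}(1-x_e)$.*
3. *If $g$ is non-negative, monotone and submodular with marginals at most $\tau$, then $\Pr[g(B)\le(1-\epsilon)G(x)]\le\exp(-\epsilon^2G(x)/(8\tau))$ for every $\epsilon\in(0,1)$.*

## 3 Warm-up: Adding One Base at a Time

We start from the classical greedy algorithm for dispersion [19]. Given sets $B_1,\dots,B_m$, define
$$\mathrm{FAR}(B_1,\dots,B_m)=\max_{O\text{ good}}\ \min_{i\le m}d(O,B_i).$$

> **Algorithm 1: Diverse-Greedy**
> 1. Choose a base $B_1$.
> 2. For $m=1,\dots,k-1$, choose a base $B_{m+1}$ with $\min_{i\le m}d(B_{m+1},B_i)\ge\alpha\cdot\mathrm{FAR}(B_1,\dots,B_m)$.

**Fact 3.1.** *The bases chosen by Diverse-Greedy have pairwise distance at least $\alpha\,\mathrm{OPT}/2$.*

*Proof.* Let $O_1,\dots,O_k$ be optimal. By the triangle inequality, each $B_i$ is at distance less than $\mathrm{OPT}/2$ from at most one $O_j$. Thus $\mathrm{FAR}(B_1,\dots,B_m)\ge\mathrm{OPT}/2$ for all $m<k$. ∎

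The proof does not require the chosen bases to be good, so we may lose a factor in their utility. It remains to implement a single step with $\alpha$ close to $1$.

The natural linear relaxation is not enough. Suppose that a base picks one element from each of $r$ pairs, the weights are $1$, and the list contains all $2^r$ bases. Then $\mathrm{FAR}=0$, while the all-$\frac12$ vector is at distance $r$ from every base.

## 4 Farthest Base Algorithm

We first explain the idea. Let $O$ be a farthest good base and let $R$ be the given set closest to it. We describe a base $B$ by its set of *flips* $Z=B\triangle R$. With $A_i=B_i\triangle R$,
$$d(B,B_i)=w(Z)+w(A_i)-2w(Z\cap A_i).\tag{2}$$
The term $w(Z)$ is shared by all $i$, so it needs no union bound. Only the overlaps $w(Z\cap A_i)$ need failure probability below $1/m$. An element is harmless for these overlaps if its weight is tiny, or if it is flipped with a probability exponentially small in its weight.

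We therefore cap the flip probabilities while running continuous greedy. If the elements that reach their caps carry little weight of $O\triangle R$, then $O$ remains a feasible direction throughout. Otherwise we guess which of them lie in $O\triangle R$ and start again. The caps are small enough for the union bound, yet large enough that there are only polynomially many guesses.

### 4.1 Finding a spread solution

Fix $\epsilon\le1/120$ with $1/\epsilon$ an integer. For now, suppose that $\theta=1$ and that we are given sets $R,B_1,\dots,B_m$, where $m\ge0$. A *witness* is a good base $O$ with
$$d(O,R)\le2\qquad\text{and}\qquad d(O,B_i)\ge1\ \text{ for all }i.$$
Section 4.3 reduces to the case where a witness exists. Set
$$\tau=\epsilon^4,\qquad\lambda=\Big\lceil\frac1\epsilon\ln\frac{m+1}{\epsilon^2}\Big\rceil,\qquad\delta_e=\epsilon\,3^{-\lceil\lambda w_e\rceil},\qquad\eta=\frac{\epsilon}{n^2\,3^{\lceil\lambda\tau\rceil}}.$$
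The flip vector of $x$ is given by $z_e(x)=x_e$ for $e\notin R$ and $z_e(x)=1-x_e$ for $e\in R$.

A *node* is a pair $(Q,T)$ of sets. The elements of $Q$ are guessed to lie in $O$, and those of $T$ to lie in $O\triangle R$. A node defines two polytopes:
$$P'=\{x\in P:\ x_e=1\text{ on }Q,\ \ z_e(x)=1\text{ on }T,\ \ z_e(x)=0\text{ if }e\notin T\text{ and }w_e>\tau\},$$
$$K=\{x\in P':\ c\cdot x\le\beta,\ \ d(x,R)\le2,\ \ d(x,B_i)\ge1\text{ for all }i\}.$$
It also defines the function
$$g(S)=f\big(Q\cup\{e\in S:f(e\mid Q)\le\tau\}\big),$$
with multilinear extension $G$. This function is monotone and submodular, its marginals are at most $\tau$, and $g(B)\le f(B)$ whenever $Q\subseteq B$.

Call $e$ *medium* if $e\notin T$ and $\epsilon/\lambda<w_e\le\tau$. Every medium element satisfies $\eta\le\delta_e$.

**Definition 4.1.** A point $x\in K$ is *spread* if there is a vector $b\ge0$ with $\sum_ew_eb_e\le\epsilon$ such that $z_e(x)\le2\delta_e+b_e$ for every medium $e$.

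> **Algorithm 2: Spread-Search$(Q,T)$**
> 1. Set $x\leftarrow0$ and $a\leftarrow0$.
> 2. Repeat $1/\eta$ times:
>    - Set $C\leftarrow\{e\text{ medium}:a_e\ge\delta_e\}$.
>    - Estimate each coordinate of $\nabla G(x)$ within $\epsilon/(4n)$.
>    - Among $y\in K$ with $\sum_{e\in C}w_ez_e(y)\le\epsilon$, find one maximizing the inner product with the estimate. If there is no such $y$, go to step 4.
>    - Set $x\leftarrow x+\eta y$ and $a\leftarrow a+\eta z(y)$.
> 3. Report $x$ together with the node $(Q,T)$.
> 4. For every $T'\subseteq C$ with $w(T')>\epsilon$ and $w(T\cup T')\le2$, call Spread-Search$(Q,T\cup T')$.

We start the search from every node with $|Q|\le1/\tau$ and $|T|\le2/\tau$. Step 4 is executed whether or not a point was reported.

**Lemma 4.2.** *The search visits $(n(m+1)/\epsilon)^{O(1/\epsilon^4)}$ nodes, whatever the outcomes of the estimates.*

**Lemma 4.3.** *If a witness exists and all estimates are accurate, then some node reports a spread point $x$ with $G(x)\ge(1-\epsilon)(1-1/e)$.*

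The proofs are in Appendices A.1 and A.2.

### 4.2 Rounding within the budget

Swap rounding preserves the cost only in expectation, and we cannot drop elements from a base to repair it. We first move slightly toward a cheap point. The remaining budget slack is then comparable to the possible downward fluctuation of the cost, which lets us apply Markov's inequality.

> **Algorithm 3: Round$(x,Q,T)$**
> 1. Let $y^\circ$ minimize $c\cdot y$ over $\{y\in P':d(y,R)\le4\}$.
> 2. Apply swap rounding to $\bar x=(1-\epsilon)x+\epsilon y^\circ$ and return the resulting base $B$.

**Lemma 4.4.** *Let $x$ be spread with $G(x)\ge(1-\epsilon)(1-1/e)$. With probability at least $\epsilon/4$, the base $B$ satisfies*
$$c(B)\le\beta,\qquad f(B)\ge(1-\epsilon)^3(1-1/e),\qquad d(B,B_i)\ge1-68\epsilon\ \text{ for all }i.$$

The proof is in Appendix A.3.

### 4.3 Guarantees

Trying every choice of $R$ and every scale for the weights gives the following theorem, proved in Appendix A.4. Running times omit factors polynomial in the input length and in $\log(1/\gamma)$, where $\gamma$ is the failure probability.

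**Theorem 4.5 (Farthest base).** *Given sets $B_1,\dots,B_m$ and $\epsilon\in(0,1/2)$, one can find, with probability $1-\gamma$ and in time $(n(m+1)/\epsilon)^{O(1/\epsilon^4)}$, an affordable base $B$ with $f(B)\ge(1-1/e-\epsilon)\theta$ and*
$$d(B,B_i)\ge(1-\epsilon)\,\mathrm{FAR}(B_1,\dots,B_m)\quad\text{for all }i\le m.$$

We use this theorem in every step of Diverse-Greedy, including the first, where $m=0$. With failure probability $\gamma/k$ per step, Fact 3.1 gives our main result.

**Theorem 4.6 (Diverse bases).** *For every $\epsilon\in(0,1/2)$, one can find, with probability $1-\gamma$ and in time $(nk/\epsilon)^{O(1/\epsilon^4)}$, affordable bases $B_1,\dots,B_k$ with*
$$f(B_i)\ge(1-1/e-\epsilon)\theta\ \text{ for all }i,\qquad d(B_i,B_j)\ge(1/2-\epsilon)\,\mathrm{OPT}\ \text{ for all }i\ne j.$$

The theorem also covers group quotas. Let $V$ be partitioned into groups $V_j$, and call $S$ *fair* if $|S|\le r$ and $\ell_j\le|S\cap V_j|\le u_j$ for all $j$.

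**Corollary 4.7 (Diverse fair summaries).** *Theorem 4.6 holds with fair sets in place of bases.*

*Proof.* Add a group of $r$ dummy elements with bounds $0$ and $r$, zero weight, zero cost and no effect on $f$. El Halabi et al. [9, Observation 3.2 and Lemma 4.1] show that, if a fair set exists, the subsets of fair sets form a matroid with an efficient independence test. Because of the dummies, its bases are the fair sets of size exactly $r$. Deleting the dummies maps these bases onto the original fair sets and preserves distances, costs and utilities. ∎

## 5 Hardness

A tight budget can restrict us to trees that differ from one cheap tree by a single swap, together with one of several parallel edges. We view that parallel edge as a color assigned to the swap. Trees at pairwise distance at least $4$ then correspond to a proper coloring of swaps, and the costs control which colors each swap may receive.

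**Theorem 5.1 (Hardness).** *It is NP-hard to distinguish $\mathrm{OPT}\ge4$ from $\mathrm{OPT}\le2$. This holds for spanning trees of series-parallel multigraphs with unit weights, $\theta=0$, and polynomially bounded $k$ and integer costs.*

The proof is in Appendix B. Hence no polynomial-time algorithm that returns affordable bases has a ratio above $1/2$ unless $\mathrm P=\mathrm{NP}$, and no randomized one does unless $\mathrm{RP}=\mathrm{NP}$.

Without a budget, a ratio above $1/2$ would still have a strong consequence. Take the uniform matroid of rank $r$ with unit weights and $k=\binom n{r-1}/r$. A family of $k$ bases has pairwise distance greater than $2$ exactly when it is a Steiner system $S(r-1,r,n)$. Such an algorithm would thus construct these systems whenever they exist, for all $r$ and $n$, in time polynomial in their size. This is an obstacle and not a hardness proof.

## 6 Conclusion

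The approximation threshold for finding $k$ far-apart matroid bases within a budget is $1/2$. It can be approached while also guaranteeing the optimal factor $1-1/e$ for a submodular utility. Two questions remain: whether $1/2$ is also the threshold without a budget, and whether the exponent of the running time can be made independent of $\epsilon$.

## Broader Impact

Offering several distinct solutions leaves room for human judgment about criteria that the objective misses, and Corollary 4.7 ensures that every option meets the group quotas. Distance between sets is only one notion of difference, so the weights must suit the application. Our results are theoretical, and we have not evaluated the algorithm empirically.

## A Farthest Base Algorithm: Proofs

### A.1 Proof of Lemma 4.2

Consider step 4 at any node. Every direction $y$ satisfies $d(y,R)\le2$, so $\sum_ew_ea_e\le2$. Every $e\in C$ has $w_e>\epsilon/\lambda$ and $a_e\ge\delta_e$. Therefore $\sum_{e\in C}\delta_e\le2\lambda/\epsilon$.

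Since $3^{-\lambda w_e}\le3\delta_e/\epsilon$, the number of subsets of $C$ of weight at most $2$ is at most
$$\sum_{T'\subseteq C}3^{\lambda(2-w(T'))}=9^\lambda\prod_{e\in C}\big(1+3^{-\lambda w_e}\big)\le9^\lambda\exp\Big(\frac{6\lambda}{\epsilon^2}\Big)=\Big(\frac{m+1}\epsilon\Big)^{O(1/\epsilon^3)}.$$
These subsets form a downward-closed family, so they can be listed in polynomial time per subset.

Each recursive call increases $w(T)$ by more than $\epsilon$ and keeps it at most $2$. The depth is thus at most $2/\epsilon$. There are $(n+1)^{O(1/\tau)}$ starting nodes, and the bound follows. ∎

### A.2 Proof of Lemma 4.3

Let $O$ be a witness and $Z^*=O\triangle R$, so that $w(Z^*)\le2$.

**The starting node.** Begin with $Q=\emptyset$. While $f(Q)<1$ and some $e\in O$ has $f(e\mid Q)>\tau$, add such an element to $Q$. This stops with $|Q|\le1/\tau$. At that point either $f(Q)\ge1$ or $g(O)=f(O)$. In both cases $g(O)\ge1$.

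Let $T_0=\{e\in Z^*:w_e>\tau\}$. Then $|T_0|\le2/\tau$, so $(Q,T_0)$ is a starting node. Call a node $(Q,T)$ with this $Q$ *consistent* if $T_0\subseteq T\subseteq Z^*$. At every consistent node, $O\in K$.

**The successful node.** Among the visited consistent nodes, choose one with $w(T)$ maximum. Let $C$ be the set used in its step 4. Then $w(Z^*\cap C)\le\epsilon$, since otherwise the choice $T'=Z^*\cap C$ would give a heavier consistent node.

The set $C$ only grows during step 2, so $y=O$ was feasible in every iteration. The loop therefore completes. The reported point $x$ is an average of points of $K$, so $x\in K$. Since $z$ is affine, $z(x)=a$.

**The point is spread.** For a medium element $e$, let $b_e$ be the total increase of $a_e$ in iterations with $e\in C$. Put $b_e=0$ for all other elements. The constraint on $y$ gives $\sum_ew_eb_e\le\epsilon$. The iterations with $e\notin C$ come first, and each begins with $a_e<\delta_e$. Together they contribute at most $\delta_e+\eta\le2\delta_e$. Hence $z_e(x)\le2\delta_e+b_e$.

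**Its value.** We follow the analysis of continuous greedy [5]. Let $x^t$ and $y^t$ be the point and direction in iteration $t$. By the accuracy of the estimates and (1),
$$\langle\nabla G(x^t),y^t\rangle\ge\langle\nabla G(x^t),O\rangle-\epsilon/2\ge1-G(x^t)-\epsilon/2.$$
All second derivatives of $G$ have absolute value at most $\tau\le1$, and $\eta n^2\le\epsilon$. Thus
$$G(x^{t+1})\ge G(x^t)+\eta\langle\nabla G(x^t),y^t\rangle-\frac{\eta^2n^2}2\ge G(x^t)+\eta\big(1-\epsilon-G(x^t)\big).$$
Since $G(0)\ge0$, after $1/\eta$ iterations we have
$$1-\epsilon-G(x)\le(1-\eta)^{1/\eta}(1-\epsilon)\le(1-\epsilon)/e.\qquad∎$$

### A.3 Proof of Lemma 4.4

Write $\bar z=z(\bar x)$ and $Z=B\triangle R$. For $X\subseteq V$, let
$$\mu(X)=\sum_{e\in X}w_e\bar z_e=\mathbb E[w(Z\cap X)].$$
From the definition of $\bar x$, the monotonicity of $G$, and (1),
$$\mu(V)\le2+2\epsilon\le3,\qquad d(\bar x,B_i)\ge1-\epsilon,\qquad G(\bar x)\ge(1-\epsilon)^2(1-1/e)\ge\tfrac12.\tag{3}$$
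Swap rounding preserves integral coordinates, so $B\in P'$. By Lemma 2.1(2), every set $S$ contained in $R$ or in $V\setminus R$ satisfies
$$\Pr[S\subseteq Z]\le\prod_{e\in S}\bar z_e.\tag{4}$$

**Step 1: variance.** By (4), two flips on the same side of $R$ have non-positive covariance. Elements of weight above $\tau$ are not random. So for any $X$, the variances of $w(Z\cap X\cap R)$ and $w((Z\cap X)\setminus R)$ sum to at most $\tau\mu(X)$. The variance of a sum of two random variables is at most twice the sum of their variances, and hence
$$\operatorname{Var}\big(w(Z\cap X)\big)\le2\tau\mu(X)\le6\tau.\tag{5}$$

Let $U$ be the set of medium elements with $\bar z_e>4\delta_e$. Take $b$ from Definition 4.1 and put $\bar b=b+\epsilon z(y^\circ)$. Then $\sum_ew_e\bar b_e\le5\epsilon$. Each $e\in U$ satisfies
$$\bar z_e\le2\delta_e+\bar b_e\le\bar z_e/2+\bar b_e,$$
so $\mu(U)\le10\epsilon$. By (5) and Chebyshev's inequality, except with probability $12\epsilon^2$,
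$$|w(Z)-\mu(V)|\le\epsilon\qquad\text{and}\qquad w(Z\cap U)\le11\epsilon.\tag{6}$$

**Step 2: overlaps.** We claim that every $e\notin T\cup U$ satisfies
$$\bar z_e\big(\exp(\lambda w_e)-1\big)\le\lambda w_e(\bar z_e+4\epsilon).\tag{7}$$
If $\lambda w_e\le\epsilon$, this follows from $\exp(u)-1\le(1+\epsilon)u$ for $u\in[0,\epsilon]$. Otherwise, either $w_e>\tau$ and $\bar z_e=0$, or $e$ is medium. In both cases $\bar z_e\le4\delta_e\le4\epsilon\exp(-\lambda w_e)$, and (7) follows from $\exp(u)-1\le u\exp(u)$.

Let $X$ be disjoint from $T\cup U$ and contained in one side of $R$. Expanding the product below and applying (4) and (7) gives
$$\mathbb E\big[\exp(\lambda w(Z\cap X))\big]=\mathbb E\prod_{e\in X}\Big(1+\mathbf 1[e\in Z]\big(\exp(\lambda w_e)-1\big)\Big)\le\exp\big(\lambda\mu(X)+4\epsilon\lambda w(X)\big).$$
By Markov's inequality,
$$\Pr\big[w(Z\cap X)>\mu(X)+4\epsilon w(X)+\epsilon\big]\le\exp(-\lambda\epsilon)\le\frac{\epsilon^2}{m+1}.$$

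Recall that $A_i=B_i\triangle R$, and put $A_i'=A_i\setminus(T\cup U)$. For each $i$ with $w(A_i)\le5$, apply the last bound to $A_i'\cap R$ and to $A_i'\setminus R$. Except with probability $2\epsilon^2$, all such $i$ satisfy
$$w(Z\cap A_i')\le\mu(A_i')+22\epsilon.\tag{8}$$

**Step 3: distances.** Assume (6) and (8). Then $w(Z)\le4$. If $w(A_i)>5$, we get $d(B,B_i)\ge w(A_i)-w(Z)\ge1$.

Otherwise, since the flips in $T$ are deterministic, (6) and (8) give $w(Z\cap A_i)\le\mu(A_i)+33\epsilon$. By (2) and (3),
$$d(B,B_i)\ge\mu(V)+w(A_i)-2\mu(A_i)-67\epsilon=d(\bar x,B_i)-67\epsilon\ge1-68\epsilon.$$

**Step 4: utility.** We have $Q\subseteq B$. By Lemma 2.1(3) and (3),
$$f(B)\ge g(B)\ge(1-\epsilon)^3(1-1/e),$$
except with probability $\exp(-1/(16\epsilon^2))\le16\epsilon^2$.

**Step 5: budget.** Let $\phi=c\cdot y^\circ$ and $\Delta=\beta-\phi$. The point $x$ is a candidate for $y^\circ$, so $\Delta\ge0$. Define
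$$s=\max\{w(Z)-4,\,0\},\qquad L=c(B)-\phi+\frac{s\Delta}2.$$
We claim that $L\ge0$ always. The point $p=(2B+sx)/(2+s)$ lies in $P'$, and
$$d(p,R)\le\frac{2(4+s)+2s}{2+s}=4.$$
Hence $c\cdot p\ge\phi$. As $c\cdot x\le\beta$, this gives $2c(B)+s\beta\ge(2+s)\phi$, which is the claim.

Since $\mu(V)\le3$, we have $s\le(w(Z)-\mu(V))^2$. By (5), $\mathbb E[s]\le6\tau\le\epsilon$. Also,
$$\mathbb E[c(B)]-\phi=(1-\epsilon)(c\cdot x-\phi)\le(1-\epsilon)\Delta.$$
Therefore $\mathbb E[L]\le(1-\epsilon/2)\Delta$. If $\Delta>0$, Markov's inequality gives $\Pr[L\le\Delta]\ge\epsilon/2$. If $\Delta=0$, then $L=0$ almost surely. In either case, $L\le\Delta$ implies $c(B)\le\beta$.

All the required properties hold together with probability at least $\epsilon/2-30\epsilon^2\ge\epsilon/4$. ∎

### A.4 Proof of Theorem 4.5

If $\theta>0$, divide $f$ by $\theta$. If $\theta=0$, replace $f$ by the constant function $1$. We may thus assume $\theta=1$. Run the search on the following instances:

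- the instance with no sets $B_i$, zero weights and $R=\emptyset$;
- for each $R\in\{B_1,\dots,B_m\}$ and each $\rho=(1+\epsilon)^jw_e$, where $w_e>0$ and $0\le j\le\log_{1+\epsilon}n$, the instance with sets $B_1,\dots,B_m$ and weights $w/\rho$.

Round every reported point $\lceil(4/\epsilon)\ln(2/\gamma)\rceil$ times. Keep the affordable bases of utility at least $(1-\epsilon)^3(1-1/e)$, and return one that is farthest from the given sets.

In the first instance, every good base is a witness. This covers the cases $m=0$ and $\mathrm{FAR}=0$.

Otherwise, let $O$ attain $\mathrm{FAR}>0$, and let $R$ be a given set closest to $O$. If $e$ is a heaviest element of $O\triangle R$, then $w_e\le\mathrm{FAR}\le nw_e$. So one of the scales satisfies $\rho\le\mathrm{FAR}\le(1+\epsilon)\rho$, and $O$ is a witness for that instance.

Each partial derivative of $G$ is the mean of a random variable in $[0,1]$ that can be sampled with two queries. By Hoeffding's inequality and Lemma 4.2, polynomially many samples make all estimates accurate with probability $1-\gamma/2$. Given this, Lemmas 4.3 and 4.4 show that with probability $1-\gamma/2$ we keep a base whose distance from every $B_i$ is at least
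$$(1-68\epsilon)\rho\ge(1-69\epsilon)\,\mathrm{FAR}.$$
Rescaling $\epsilon$ by a constant gives the stated guarantees, and Lemma 4.2 gives the running time. ∎

## B Proof of Theorem 5.1

We reduce from 3-SAT.

**The formula.** Replace each occurrence of a variable by a fresh variable, and call the resulting clauses *main clauses*. For the copies $x_1,\dots,x_r$ of one variable, add the *link clauses* $\neg x_j\vee x_{j+1}$, with indices modulo $r$. This preserves satisfiability. Each variable now occurs exactly once in the main clauses, and each literal occurs exactly once in the link clauses.

Let $N\ge2$ be the number of variables, and identify the $q=2N$ literals with the colors $1,\dots,q$. An *item* is a variable, a link clause or a main clause. Each item $a$ has a list of colors $\Lambda(a)$ and two terminals among vertices $u_0,u_1,u_2$:

| Item | List | Terminals |
|---|---|---|
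| variable $x$ | $\{x,\neg x\}$ | $u_0,u_2$ |
| link clause | its literals | $u_0,u_1$ |
| main clause | the negations of its literals | $u_1,u_2$ |

**The graph.** Create the following edges.

- Edges $s=u_0u_1$ and $t=u_1u_2$, each of cost $q$.
- For each item $a$, a path between its terminals with fresh interior vertices. It consists of an edge $p_a$ of cost $2q$ and, for each color $j\notin\Lambda(a)$, an edge $e_{a,j}$ of cost $j$.
- For each $e_{a,j}$, another $j-1$ parallel *copies*, each of cost $2q+1$.
- Parallel edges $h_1,\dots,h_q$ from $u_2$ to a new vertex $u_3$, where $h_i$ has cost $i$.

This multigraph is series-parallel. The set $S_0$ consisting of $s$, $t$ and all edges $e_{a,j}$ is a spanning tree of the graph without $u_3$. Set $\beta=c(S_0)+2q$.

A *swap* is a pair $(e,e')$ with $e\in S_0$ and $e'\notin S_0$ such that $S_0-e+e'$ is again a spanning tree of the graph without $u_3$. Let $k$ be the number of swaps.

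**Affordable trees.** Every spanning tree contains exactly one edge $h_i$; call $i$ its *color*. Edges of $S_0$ cost at most $q$, while the edges $p_a$ and the copies cost at least $2q$. A tree with two or more of the latter costs at least $c(S_0)+2q+1$ and is not affordable.

Every affordable tree is therefore either $S_0+h_i$ or $S_0-e+e'+h_i$ for a swap $(e,e')$. The second kind is affordable exactly when $i$ is at most the swap's *limit* $2q+c(e)-c(e')$. The swaps and their limits are:

| Swap | Limit |
|---|---|
| $(s,p_a)$, for $a$ a variable or link clause | $q$ |
| $(t,p_a)$, for $a$ a variable or main clause | $q$ |
| $(e_{a,j},p_a)$ | $j$ |
| $(e_{a,j},\text{ a copy of }e_{a,j})$ | $j-1$ |

Call a coloring of all swaps *valid* if it respects the limits and swaps that share an edge receive different colors.

**Claim B.1.** *$\mathrm{OPT}\ge4$ if and only if a valid coloring exists.*

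*Proof.* Two trees that each use a swap are at distance less than $4$ exactly when they use the same swap, or when they have the same color and their swaps share an edge. A valid coloring thus gives $k$ affordable trees at pairwise distance at least $4$.

Conversely, take $k$ such trees, and suppose that one of them is $S_0+h_i$. Then all the others use distinct swaps and avoid color $i$. For each variable $x$, exactly $q$ swaps contain $p_x$, and only $q-1$ colors remain for them. At least $N\ge2$ swaps are then unused, so there are at most $k-1$ trees, a contradiction. Hence the trees use every swap exactly once, and their colors form a valid coloring. ∎

**Claim B.2.** *A valid coloring exists if and only if the formula is satisfiable.*

*Proof.* Take a valid coloring. The $j-1$ swaps between $e_{a,j}$ and its copies use all of the colors $1,\dots,j-1$. This forces color $j$ on $(e_{a,j},p_a)$. Consequently the swaps $(s,p_a)$ and $(t,p_a)$, where they exist, have colors in $\Lambda(a)$.

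For each variable $x$, the swaps $(s,p_x)$ and $(t,p_x)$ receive its two literals. Declare the literal on $(t,p_x)$ true. The variables now use every false literal at $s$, so the color of each link clause is a true literal of that clause. They use every true literal at $t$, so the color of each main clause is false. Its negation is a true literal of that clause. The formula is therefore satisfied.

Conversely, take a satisfying assignment and color the swaps as follows.

- The swaps between $e_{a,j}$ and its copies receive $1,\dots,j-1$, and $(e_{a,j},p_a)$ receives $j$.
- For a variable $x$, the swap $(t,p_x)$ receives its true literal and $(s,p_x)$ its false literal.
- For a link clause $a$, the swap $(s,p_a)$ receives a true literal of $a$.
- For a main clause $a$, the swap $(t,p_a)$ receives the negation of a true literal of $a$.

The limits are respected, and the colors at each $e_{a,j}$ and each $p_a$ are distinct. They are distinct at $s$ because each literal occurs in only one link clause, and at $t$ because each variable occurs in only one main clause. The coloring is valid. ∎

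Distances between spanning trees are even, so $\mathrm{OPT}<4$ implies $\mathrm{OPT}\le2$. The construction has polynomial size, and the two claims prove the theorem. ∎
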